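# Matroid Semi-Bandits with Few Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a matroid semi-bandit learner must consult its matroid. `FasterCUCB` (Tzeng, Ohsaka and Ariu, 2024) makes $D\,\mathrm{polylog}(T)$ updates per round to a dynamic maximum-weight basis, where $D$ is the rank and $T$ is the horizon. We determine, up to polylogarithmic factors, the minimax regret with $K$ arms and only $q\le D$ calls per round. Our lower bounds are unconditional. They hold even if the learner first sees the whole matroid and keeps an arbitrary summary of $2^{D/40}$ bits.

For $T\ge K/q$, the regret is $\tilde\Theta(\sqrt{KDT}+KD/q)$ with weight updates and $\tilde\Theta(\sqrt{KDT}+K(D/q)^{2/3}+D^2/q)$ with rank queries. Near-optimal regret at all horizons therefore requires $\tilde\Omega(D)$ calls per round, and $\tilde\Omega(D^2)$ time per round if queried sets must be written out. The proofs use matroids with exponentially many flats, each holding $\Omega(K)$ bits of its own.

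## 1 Introduction

Matroid semi-bandits describe repeated selection under a combinatorial constraint, such as filling advertising slots or choosing a spanning tree. An instance consists of a matroid of rank $D$ on $K$ arms and an unknown reward distribution for each arm. In each of $T$ rounds, the learner plays a basis and sees the rewards of its arms. With unlimited computation, the minimax regret is $\tilde\Theta(\sqrt{KDT})$ for $T\ge K/D$.

`CUCB` runs the greedy algorithm in every round (Kveton et al., 2014). Tzeng et al. (2024) replaced this step by calls to a dynamic maximum-weight basis structure. They obtained per-round time $O(D\,\mathrm{polylog}(T)\,\mathcal T_{\rm update})$ and compared it with the $\Omega(D)$ time needed to write an action. That comparison does not rule out time $O(D+\mathcal T_{\rm update})$, which would be much smaller when updates are expensive. Moreover, their learner knows the matroid and could prepare for the game in advance.

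We show that, for general matroids, the factor $D$ cannot be removed without a loss in finite-horizon regret, and we determine that loss (Table 1). Two lower bounds are responsible. Both survive preprocessing into an exponentially large summary.

- Until the learner has *exchanged* $\Omega(K)$ bits with the structure that stores the matroid, its regret grows linearly.
- If its questions are free, then until it has *received* $\Omega(K)$ bits, its regret grows at the explore-then-commit rate $T^{2/3}$.

The second bound is a cost of exploration. When the means are known, $O(D\log K)$ rank queries find an optimal basis.

| Horizon | $q$ weight updates per round | $q$ rank queries per round |
|---|---|---|
| $K/D\le T\le K/q$ | $DT$ | $K^{1/3}(DT)^{2/3}$ |
| $T\ge K/q$ | $\sqrt{KDT}+KD/q$ | $\sqrt{KDT}+K(D/q)^{2/3}$ |

*Table 1: Minimax regret up to polylogarithmic factors, for $1\le q\le D$. The last column assumes $K\ge D^2$. Theorem 4.2 gives the general formula.*

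Our hard matroid has exponentially many flats of linear size, so a summary says almost nothing about most of them. The rewards then single out one flat. To find good arms, or even to sample arms cheaply, the learner must discover which arms lie outside it. The matching algorithm plans a whole phase of exploration with $\tilde O(K)$ updates.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the trade-off and proves the lower bounds. Section 5 gives the algorithm. Statements marked $(*)$ are proved in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $w(x)=\sum_{k\in x}w_k$. Logarithms are natural, while entropy and mutual information $I$ are measured in bits. Tildes hide powers of $\log(KT)$.

**Matroid.** A matroid $\mathcal M$ on $[K]$ is a nonempty family of *independent* sets, closed under taking subsets, with the following augmentation property: if $x,y$ are independent and $|x|<|y|$, then $x\cup\{k\}$ is independent for some $k\in y\setminus x$. The *rank* of a set is the size of its largest independent subset. The maximal independent sets are the *bases*, and they have size $D$.

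The *greedy basis* for weights $w$ is obtained by scanning the arms in decreasing weight, with ties broken by index, and keeping each arm that preserves independence. It has maximum weight. Changing one weight changes it by at most one swap.

**Matroid semi-bandits.** Arm $k$ has i.i.d. rewards in $[0,1]$ with mean $\mu_k$. An affine map converts this range to the range $[a,b]$ of Tzeng et al. For an optimal basis $x^\star$ and actions $x(1),x(2),\dots$, put
$$\mathrm{reg}(x)=\mu(x^\star)-\mu(x),\qquad R(T)=\mathbb E\sum_{t\le T}\mathrm{reg}(x(t)).$$
Let $\Delta_{\min}$ be the smallest positive difference $\mu_j-\mu_k$ with $j\in x^\star$ and $k\notin x^\star$.

**Standard tools.** We use the inequalities of Hoeffding and Pinsker and the following facts.

- **(F1)** A binomial variable with mean at most $\nu$ is at least $a\ge\nu$ with probability at most $(e\nu/a)^a$. If its mean is an integer, the mean is a median.
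- **(F2)** Define the Hellinger metric by $\mathrm{Hel}^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. Then $\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$. If $V$ is a uniform bit and $\Pi$ has conditional law $P_V$, then $I(\Pi;V)\ge\mathrm{Hel}^2(P_0,P_1)$ (see Bar-Yossef et al., 2004).
- **(F3)** If $V'$ has the law of $V$ and is independent of $U$, then $\mathbb Ef(U,V)\le I(U;V)+\log\mathbb Ee^{f(U,V')}$. This is the Donsker–Varadhan inequality, weakened by measuring $I$ in bits.

## 3 Related Works

**Semi-bandits with few oracle calls.** Kim et al. (2025) obtain $\tilde O(\sqrt{KDT})$ regret with $O(K\log\log T)$ full linear optimizations. Delage and Gaudel (2025) use the membership oracle in $O(\log\log T)$ rounds, with an instance-dependent constant.

The closest work is by Nguyen and Dam (2026). They attain the optimal asymptotic regret constant with $O(K^2\log(D+1))$ expected membership queries and prove that $(K-D)\log_2D$ are necessary. The observation that a learner must know more than an optimal basis is theirs. Their hard matroids have descriptions of $O(K\log K)$ bits, so their bound does not apply after preprocessing. Ours allows preprocessing and arbitrary oracles, and gives polynomial losses in finite-horizon regret. It does not conflict with their asymptotic guarantee.

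**Matroid oracles.** Blikstad et al. (2023) introduced dynamic oracles, and de Vos and Grilnberger (2025) maintain an optimal basis with $O(\log K)$ rank queries per update. Banihashem et al. (2026) charge each query its size and prove that finding a basis costs $\Omega(K^2)$ at rank $\Theta(K)$. We borrow their device of making all small sets independent. Their hard matroids also have short descriptions.

**Sources of our techniques.** The matroid in Lemma 4.7 is essentially the dual of a construction of Balcan and Harvey (2018). Their application uses small, nearly disjoint sets, whereas we need low-rank sets of size $\Omega(K)$. Section 4.3 adapts the disjointness argument of Bar-Yossef et al. (2004). Section 5 combines greedy base packing (Karger, 1998) with an induction of the kind used by Agarwal et al. (2014), in which an action's estimation error is bounded in terms of its regret.

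## 4 Lower Bounds after Preprocessing

### 4.1 Problem Setting and Technical Results

**Assumption 4.1.** We have $C_0\log K\le D\le K/C_0$ for a large absolute constant $C_0$.

The value $C_0=2^{20}$ suffices; constants are not optimized. Set
$$m=\lfloor2^{D/40}\rfloor,\qquad \ell=\lceil12\log(K/D)\rceil,\qquad d=\lfloor D/(4\ell)\rfloor,\qquad c_0=2^{-15}.$$
Thus $d=\Theta(D/\log(K/D))$ and $d\ge48$.

A learner knows $K,D,T$ and has a random seed $\omega$. It works in two stages.

- **Preprocess.** It sees all of $\mathcal M$, computes without limit, and keeps a *summary* $Z\in\{0,1\}^m$.
- **Play.** It plays a basis in every round and may put questions to a *server*. The server knows $\mathcal M$ and $\omega$, has unlimited time and memory, and observes only the questions. Questions and answers use prefix-free codes.

The learner's own computation is free. The server can stand for any oracle or data structure. Some limit on the summary is needed, because $K^D$ bits describe any matroid of rank $D$.

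We consider two kinds of calls in particular.

- A **weight update** changes one of $K$ stored weights and returns the resulting swap in the greedy basis. The weights are initially zero and are integers bounded by $\mathrm{poly}(K,T)$. Our lower bounds permit polynomially many such structures, since `FasterCUCB` uses several.
- A **rank query** returns the rank of an arbitrary set.

Let $R^\star_{\rm upd}$ and $R^\star_{\rm rank}$ be the minimax values of $R(T)$, over all matroids and reward distributions, with at most $q$ calls of the respective kind per round.

**Theorem 4.2.** *Let $T\ge K/D$, $q\in[D]$ and $T_q=\min\{T,K/q\}$. Then*
$$R^\star_{\rm upd}=\tilde\Theta\big(\sqrt{KDT}+DT_q\big),$$
$$R^\star_{\rm rank}=\tilde\Theta\big(\sqrt{KDT}+K^{1/3}(DT_q)^{2/3}+D\min\{T,D/q\}\big).$$

The lower bounds follow from two theorems about arbitrary servers. These count the total communication in the first $t$ rounds, so they also cover amortized budgets.

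**Theorem 4.3.** *If the questions and answers of the first $t$ rounds always have total length at most $c_0K$, then $R(t)\ge dt/8$ on some instance with deterministic rewards in $\{0,\frac12,1\}$.*

**Theorem 4.4.** *Suppose the answers of the first $t$ rounds always have total length at most $B$. The questions may have any length. Let $c=2^{-26}$.*

*(a) If $B\le c_0K$, then for every $\Delta\in(0,\frac14]$ some instance with $\Delta_{\min}\ge\Delta$ has*
$$R(t)\ge c\min\{K/\Delta^2,\ \Delta dt\}.$$
*In particular, some instance has $R(t)\ge\frac c4\min\{dt,\ K^{1/3}(dt)^{2/3}\}$.*

*(b) If $B\le d/16$, then some instance has $R(t)\ge dt/20$.*

The next corollary covers both usual forms of a finite-horizon guarantee.

**Corollary 4.5 $(*)$.** *Let $\Lambda\ge1$ and $t=\lceil C\Lambda^6(K/D)\log^4K\rceil$ for a large absolute constant $C$. Suppose a learner guarantees $R(t)\le\Lambda\sqrt{KDt}$, or guarantees $R(t)\le\Lambda K/\Delta_{\min}$. In the worst case, averaged over these $t$ rounds, it receives $\Omega(D/(\Lambda^6\log^4K))$ bits per round. If it uses rank or membership queries, the queried sets have total size $\Omega(D^2/(\Lambda^6\log^5K))$ per round.*

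Hence, for polylogarithmic $\Lambda$ and $D\ge K^{1/2+\Omega(1)}$, a learner that writes out its queries cannot run in per-round time sublinear in $K$.

The cost also recurs in the nonstationary setting that Tzeng et al. propose as an extension, even though the matroid stays fixed.

**Corollary 4.6 $(*)$.** *Consider $\Gamma\le m/K$ segments of $t\ge K/d$ rounds, with means that may change between segments. Suppose the summary has at most $m/2$ bits and the server sends at most $c_0K$ bits per segment. Then the worst-case regret against the best basis of each segment is $\Omega(\Gamma K^{1/3}(dt)^{2/3})$.*

### 4.2 A Matroid with Many Large Flats

Fix a set $S$ of $n=\lceil K/2\rceil$ arms.

**Lemma 4.7 $(*)$.** *There are sets $A_1,\dots,A_m\subseteq[K]\setminus S$ of size $D-d$ with the following property. Draw $H_1,\dots,H_m\subseteq S$ by including each arm in each set independently with probability $\rho\le\frac34$, and put $F_j=A_j\cup H_j$. With probability at least $1-2^{-D}$, there is a matroid of rank $D$ in which:*

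1. *every independent set $x$ satisfies $|x\cap F_j|\le D-d$ for all $j$;*
2. *$A_j\cup G$ is independent whenever $G\cap F_j=\emptyset$ and $|G|\le d$;*
3. *every set of at most $D/2$ arms is independent.*

Call $H=(H_1,\dots,H_m)$ *good* if such a matroid exists, and then let $\mathcal M(H)$ be one. Otherwise let $\mathcal M(H)$ be the uniform matroid of rank $D$. We do not condition on goodness, so the $H_j$ remain independent.

Run the preprocessing on $\mathcal M(H)$. Independence gives $\sum_jI(Z;H_j\mid\omega)\le I(Z;H\mid\omega)\le m$. We may therefore fix an index $i$ with
$$I(Z;H_i\mid\omega)\le1.\tag{1}$$
In the proofs below, the arms of $A_i$ have reward $1$ and the arms outside $A_i\cup S$ have reward $0$. We bound the regret averaged over a random instance, which suffices.

### 4.3 Searching Outside a Flat: Proof of Theorem 4.3

**The instance.** Let $p=d/n$. Independently for each $k\in S$, draw a type $W_k$ and bits $(X_k,Y_k)$ as follows.

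- Type 0 has probability $p$, and $(X_k,Y_k)=(1,1)$.
- Type 1 has probability $(1-p)/2$, with $X_k$ uniform and $Y_k=0$.
- Type 2 has probability $(1-p)/2$, with $X_k=0$ and $Y_k$ uniform.

Put $H_i=\{k:X_k=0\}$. This is the distribution of Section 4.2 with $\rho=3(1-p)/4$, and the other $H_j$ are drawn independently with the same $\rho$. Arm $k\in S$ has reward $Y_k/2$. We may reveal $Y$ to the learner after preprocessing.

The arms of positive reward outside $F_i$ form the set $G=\{k:X_k=Y_k=1\}$. If $H$ is good, Lemma 4.7 gives $\mu(x^\star)\ge D-d+\frac12\min\{d,|G|\}$, and $\mu(x)\le D-d+\frac12|x\cap G|$ for every basis $x$. Hence
$$\mathrm{reg}(x)\ge\tfrac12\big(\min\{d,|G|\}-|x\cap G|\big).\tag{2}$$

**The information in a transcript.** Fix one of the first $t$ rounds and let $x$ be its action. Let $\Pi$ consist of $Z$, the messages so far, and $x$. Define $I_k=I(\Pi;X_k,Y_k\mid W,\omega)$.

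The pair $(Y,W)$ is independent of $(Z,\omega)$ given $X$, so (1) implies $I(Z;X,Y\mid W,\omega)\le1$. The messages have entropy at most $c_0K+1$. The pairs $(X_k,Y_k)$ are independent given $(W,\omega)$. Therefore
$$\sum_{k\in S}I_k\le I(\Pi;X,Y\mid W,\omega)\le c_0K+2+D\log_2\frac{eK}D\le2^{-13}n.\tag{3}$$

**One coordinate.** Fix $k$, $\omega$ and the other types $W_{-k}$. Let $P_{ab}$ be the law of $\Pi$ given $(X_k,Y_k)=(a,b)$. Under this conditioning $H$ and $Y$ are independent. The law of $H$ depends only on $a$, and that of $Y$ only on $b$.

The inputs $(H,Y)$ that produce a given transcript form a product set. Indeed, $Z$ and the answers depend only on $H$ and the earlier transcript, while the questions and $x$ depend only on $Y$ and the earlier transcript. Thus $P_{ab}(\pi)=\alpha_a(\pi)\beta_b(\pi)$ for some functions $\alpha_a,\beta_b$, and so $\mathrm{Hel}(P_{00},P_{11})=\mathrm{Hel}(P_{10},P_{01})$.

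Types 1 and 2 each have probability at least $\frac14$. By (F2) and the triangle inequality, with expectations over $(\omega,W_{-k})$,
$$I_k\ge\tfrac14\mathbb E\big[\mathrm{Hel}^2(P_{00},P_{10})+\mathrm{Hel}^2(P_{00},P_{01})\big]\ge\tfrac18\mathbb E\,\mathrm{Hel}^2(P_{00},P_{11})\ge\tfrac1{16}\big(\mathbb E\,\mathrm{TV}(P_{00},P_{11})\big)^2.$$
Since $\Pr[X_k=Y_k=0]\ge\frac14$, it follows that
$$\Pr[k\in x\mid k\in G]\le\Pr[k\in x\mid X_k=Y_k=0]+4\sqrt{I_k}\le4\Pr[k\in x]+4\sqrt{I_k}.$$

**Summing over coordinates.** By Cauchy–Schwarz and (3),
$$\mathbb E|x\cap G|\le4p\big(D+2^{-6}n\big)\le d/8.$$
By (F1), $|G|\ge d$ with probability at least $\frac12$. Now (2) yields
$$\mathbb E\,\mathrm{reg}(x)\ge\tfrac12\big(d(\tfrac12-2^{-D})-d/8\big)\ge d/8.$$
Sum over the $t$ rounds. $\square$

### 4.4 Exploring Outside a Flat: Proof of Theorem 4.4

Take $\rho=\frac12$. We generate the rewards from a table whose $(k,s)$ entry is the reward of the $s$-th pull of arm $k$. The table will be independent of $(H,\omega)$. The next lemma says that a learner who receives few bits cannot avoid $H_i$.

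**Lemma 4.8 $(*)$.** *If $Q\subseteq S$ is determined by $\omega$, $Z$, the table and the answers of the first $t$ rounds, then $\mathbb E|Q\cap H_i|\ge\frac14\mathbb E|Q|-B-2$.*

**The instance.** Let $0\le\Delta\le\frac14$. Draw $G\subseteq S$ independently of $(H,\omega)$, including each arm independently with probability $p=2d/n$. The arms of $S$ are Bernoulli, with mean $\frac12+\Delta$ in $G$ and $\frac12$ elsewhere. Distinct means differ by at least $\Delta$.

Let $\mathcal E$ be the event that $H$ is good and $|S\setminus H_i|\ge d$. It fails with probability at most $2^{-D}+e^{-n/8}\le\delta$, where $\delta=2^{1-D}$. Put $g=\min\{d,|G\setminus H_i|\}$. On $\mathcal E$, Lemma 4.7 gives $\mu(x^\star)\ge D-d+d/2+\Delta g$.

For a basis $x$, let $u=D-d-|x\cap A_i|$. On $\mathcal E$ we have $u\ge|x\cap H_i|$ and $|x\cap S|\le d+u$. Hence
$$\mathrm{reg}(x)\ge u+\frac{d-|x\cap S|}2+\Delta(g-|x\cap G|)\ge\frac u2+\Delta(g-|x\cap G|).\tag{4}$$
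Also $|x\cap G|\le\min\{d+u,\ |G\setminus H_i|+u\}=g+u$. So, on $\mathcal E$,
$$\mathrm{reg}(x)\ge\max\big\{\tfrac14|x\cap H_i|,\ \Delta(g-|x\cap G|)\big\}.\tag{5}$$

**Proof of (a).** Let $N_k$ count the pulls of arm $k$ in the first $t$ rounds. Set
$$n_0=\big\lceil\min\{2^{-13}\Delta^{-2},\ t/32\}\big\rceil,\qquad Q=\{k\in S:N_k\ge n_0\}.$$

*Case 1: $\mathbb E|Q|\ge n/128$.* By (5) and Lemma 4.8, the average regret is at least
$$\frac{n_0}4\,\mathbb E\big[\mathbf 1_{\mathcal E}|Q\cap H_i|\big]\ge\frac{n_0}4\Big(\frac n{512}-B-2-\delta n\Big)\ge\frac{n_0n}{4096}\ge c\min\{K/\Delta^2,\ Kt\}.$$
This suffices because $K\ge\Delta d$.

*Case 2: $\mathbb E|Q|<n/128$.* The event $k\in Q$ is determined by the first $n_0-1$ rewards of arm $k$ and by variables independent of whether $k\in G$. The divergence of $\mathrm{Ber}(\frac12+\Delta)$ from $\mathrm{Ber}(\frac12)$ is at most $4\Delta^2$ nats. Pinsker's inequality gives
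$$\Pr[k\in Q\mid k\in G]\le\Pr[k\in Q\mid k\notin G]+\sqrt{2(n_0-1)\Delta^2}\le2\Pr[k\in Q]+\tfrac1{64}.$$
Since $N_k\le n_0-1+t\,\mathbf 1\{k\in Q\}$,
$$\mathbb E\sum_{k\in G}N_k\le2d(n_0-1)+tp\Big(2\,\mathbb E|Q|+\frac n{64}\Big)\le\frac{dt}8.$$
The variable $|G\setminus H_i|$ is binomial with mean $d$, so $\mathbb E[\mathbf 1_{\mathcal E}\,g]\ge d(\frac12-\delta)\ge3d/8$. By (5), the average regret is at least $\Delta dt/4$.

The last assertion of (a) follows by taking $\Delta=\frac14\min\{1,(K/(dt))^{1/3}\}$.

**Proof of (b).** Take $\Delta=0$. Fix a round with action $x$ and average regret $r$, and let $Q=x\cap S$. By (4),
$$\mathbb E|Q\cap H_i|\le2r+\delta D,\qquad \mathbb E|Q|\ge d-2r-\delta D.$$
Lemma 4.8 then gives $\frac52r\ge\frac d4-B-3\ge\frac d8$. Thus $r\ge d/20$. $\square$

### 4.5 Putting the Bounds Together

We prove the lower bounds in Theorem 4.2. Consider a partition matroid with $D$ parts of $\lfloor K/D\rfloor$ arms, where the leftover arms are loops. It carries $D$ independent copies of the hard distribution of Auer et al. (2002), and each copy has average regret $\Omega(\sqrt{TK/D})$ for $T\ge K/D$. This gives the term $\sqrt{KDT}$.

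An update exchanges $O(\log(KT))$ bits, and the answer to a rank query has $O(\log K)$ bits. Let $c'$ be a small constant. Apply Theorems 4.3 and 4.4(a) with
$$t=\min\{T,\lfloor c'K/(q\log(KT))\rfloor\},$$
and Theorem 4.4(b) with $t=\min\{T,\lfloor c'd/(q\log K)\rfloor\}$. If $t\ge1$, these give the three remaining terms; for Theorem 4.4(a) we use $DT_q\ge K$. If $t=0$, the term in question is $\tilde O(D)$ and is covered by $\sqrt{KDT}$. $\square$

## 5 A Matching Algorithm: `BoostCover`

The algorithm adds a bonus to every estimated mean and removes an arm's bonus once the arm has entered a basis. It repeats this for geometrically increasing bonuses. Put
$$L=\log(2KT),\qquad \varepsilon(\tau)=8\sqrt{LKD/\tau}.$$

**Algorithm 1: Plan$(\hat\mu,\varepsilon,\tau)$,** for $\tau$ a power of two. For each level $h=1,2,4,\dots,\tau$:

1. Mark every arm $k$ as uncovered and set $w_k=\hat\mu_k+\varepsilon h/K$.
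2. For $s=1,\dots,h$, record the current greedy basis as $x_{h,s}$. Then mark each uncovered $k\in x_{h,s}$ as covered and set $w_k=\hat\mu_k$.

To *execute* the plan, play each $x_{h,s}$ for $\tau/h$ rounds. Let $h(k)$ be the smallest level that covers arm $k$. The new estimate $\hat\mu'_k$ is the mean of the $\tau/h(k)$ rewards of $k$ from the basis that covered it at that level. If no level covers $k$, set $h(k)=2\tau$ and $\hat\mu'_k=0$.

**Algorithm 2: `BoostCover`.** The summary contains the greedy basis $y$ for zero weights. The algorithm stops after $T$ rounds.

1. Initialize as follows.
   - *With updates:* set $\hat\mu=0$ and $\varepsilon=\varepsilon(K/D)$.
   - *With rank queries:* let $\tau_0$ be the smallest power of two that is at least $(K/D)^{1/3}T_q^{2/3}$. Execute Plan$(0,\varepsilon(K/D),\tau_0)$, which is stored in the summary. Let $\hat\mu$ be the resulting estimate and set $\varepsilon=\varepsilon(\tau_0)$. While playing $y$, compute the greedy basis for $\hat\mu$, and then replace $y$ by it.
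2. If $T<K/q$, play $y$ until the end. Otherwise let $\tau$ be the smallest power of two that is at least $K/q$, and repeat the following phase.
   - While playing $y$, spend $q$ calls per round to compute Plan$(\hat\mu,\varepsilon,\tau)$ and the greedy basis $y'$ for $\hat\mu$.
   - Execute the plan. Set $y\leftarrow y'$, $\hat\mu\leftarrow\hat\mu'$, $\varepsilon\leftarrow\varepsilon(\tau)$ and then $\tau\leftarrow2\tau$.

### 5.1 Number of Oracle Calls

Each level makes at most $2K$ updates. Only the order of its $2K$ possible weights matters, so they can be sent as integers in $[2K]$. A phase therefore makes $O(K\log(2\tau))$ updates.

A maximum-weight basis can be maintained deterministically under insertions and deletions with $O(\log K)$ rank queries each (de Vos and Grilnberger, 2025, Proposition 1.1). A weight change is a deletion followed by an insertion. In both models, planning a phase thus takes $\tilde O(K/q)$ rounds.

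The greedy basis in Step 1 needs $O(D\log K)$ rank queries, since binary search finds the $D$ sorted prefixes at which the rank increases. Finally, $\tau_0\le2K$, so the summary holds at most $4K$ bases and has at most $4K^2\le m$ bits.

### 5.2 Regret Upper Bound

**Theorem 5.1.** *On every matroid, `BoostCover` attains the upper bounds of Theorem 4.2.*

**Useful lemmas.** Let $\widehat{\mathrm{reg}}(x)=\max_z\hat\mu(z)-\hat\mu(x)$, where $z$ ranges over the bases. Call $\hat\mu$ *$\varepsilon$-accurate* if
$$|\hat\mu(x)-\mu(x)|\le\tfrac12(\mathrm{reg}(x)+\varepsilon)\quad\text{for every basis }x.$$
In that case $|\max_z\hat\mu(z)-\mu(x^\star)|\le\varepsilon/2$, and hence
$$\mathrm{reg}(x)\le2\,\widehat{\mathrm{reg}}(x)+2\varepsilon,\qquad \widehat{\mathrm{reg}}(x)\le\tfrac32\,\mathrm{reg}(x)+\varepsilon.\tag{6}$$

**Lemma 5.2 $(*)$.** *Let $U_h$ be the set of arms left uncovered at level $h$. For every basis $x$,*
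$$\frac1h\sum_{s=1}^h\widehat{\mathrm{reg}}(x_{h,s})\le\varepsilon,\qquad |x\cap U_h|\le\frac Kh\Big(1+\frac{\widehat{\mathrm{reg}}(x)}\varepsilon\Big).$$

**Lemma 5.3 $(*)$.** *Suppose $\hat\mu$ is $\varepsilon$-accurate and $\varepsilon\ge\varepsilon(\tau)$. Executing Plan$(\hat\mu,\varepsilon,\tau)$ incurs regret at most $4\varepsilon\tau(1+\log_2\tau)$. With probability at least $1-1/(2KT^2)$, the new estimate is $\varepsilon(\tau)$-accurate.*

### 5.3 Proof of Theorem 5.1

The zero estimate is $\varepsilon(K/D)$-accurate because $\varepsilon(K/D)\ge2D$. The values of $\tau$ used are nondecreasing and at least $K/D$, so Lemma 5.3 applies inductively. At most $T$ plans are executed. The event that one of them fails therefore contributes at most $1$ to the expected regret. Assume that none fails.

Let $\varepsilon_{-1}=\varepsilon_0$ be the value of $\varepsilon$ after Step 1. For $j\ge1$, let $\tau_j$ be the value of $\tau$ in phase $j$, and put $\varepsilon_j=\varepsilon(\tau_j)$. The basis $y$ after Step 1 has regret at most $2\varepsilon_0$. This is trivial with updates and follows from (6) with rank queries. If $T<K/q$, Step 2 thus costs at most $2\varepsilon_0T$.

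Now let $T\ge K/q$. By (6), the basis played while planning phase $j$ has regret at most $2\varepsilon_{j-2}$. Section 5.1 and Lemma 5.3 bound the cost of that phase by
$$\tilde O(\varepsilon_{j-2}K/q+\varepsilon_{j-1}\tau_j).$$
This is $\tilde O(\varepsilon_0K/q)$ for $j\le2$ and $\tilde O(\sqrt{KD\tau_j})$ for $j\ge3$. Every phase that starts has $\tau_j\le2T$. In both cases, Step 2 costs
$$\tilde O\big(\varepsilon_0T_q+\sqrt{KDT}\big).$$

With updates, $\varepsilon_0=\tilde O(D)$ and Step 1 is free. With rank queries, Step 1 costs $\tilde O(D\tau_0+D\min\{T,D/q\})$. By the choice of $\tau_0$, both $D\tau_0$ and $\varepsilon_0T_q$ are $\tilde O(K^{1/3}(DT_q)^{2/3})$. This proves Theorem 5.1 and completes the proof of Theorem 4.2. $\square$

## 6 Conclusion

We have determined the trade-off between minimax regret and calls to the matroid, up to polylogarithmic factors, for weight updates and for rank queries. A general reduction to dynamic basis maintenance needs nearly $D$ updates per round to be near-optimal at all horizons, even after exponential preprocessing.

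Our hard matroids have no short description, which is unavoidable in this model. The results therefore do not bound the running time for explicitly given classes such as transversal matroids. That question remains open, as does the exact power of the logarithms.

## A Omitted Proofs in Section 4

**Proof of Lemma 4.7.**

*The sets $A_j$.* Take $D-d$ disjoint blocks of $32$ arms outside $S$. Form each $A_j$ by choosing one uniform arm from each block. By (F1), a given pair shares at least $D/4$ arms with probability at most $(e/8)^{D/4}\le2^{-D/4}$. Since $m^22^{-D/4}<1$, we can fix sets whose pairwise intersections all have size at most $D/4$.

*The sets $H_j$.* The choice of $\ell$ ensures $4eK/D\le(4/3)^{\ell/2}$ and $\ell\ge40$. By (F1), any $\ell$ given sets $H_j$ have at least $D/4$ common arms with probability at most
$$\big(4eK(3/4)^\ell/D\big)^{D/4}\le(3/4)^{\ell D/8}\le2^{-\ell D/20}.$$
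There are at most $m^\ell\le2^{\ell D/40}$ choices. Write $F_J=\bigcap_{j\in J}F_j$ and $F_\emptyset=[K]$. With probability at least $1-2^{-D}$, we therefore have
$$|F_J|\le D/2\quad\text{whenever }|J|\ge\ell.\tag{7}$$

*The matroid.* Assume (7). Declare $x$ independent if
$$|x\cap F_J|\le D-d|J|\quad\text{for all }J\subseteq[m]\text{ with }|J|<\ell.\tag{8}$$
This family is closed under subsets. By (7) and $2\ell d\le D/2$, an independent set satisfies the inequality in (8) for all $|J|\le2\ell$.

Fix an independent set $x$. Call $J$ *tight* if $|J|<\ell$ and (8) is an equality. If $J$ and $J'$ are tight, then
$$|x\cap F_{J\cap J'}|\ge|x\cap F_J|+|x\cap F_{J'}|-|x\cap F_{J\cup J'}|\ge D-d|J\cap J'|,$$
so $J\cap J'$ is tight.

Suppose $y$ is independent, $|y|>|x|$, and no arm of $y\setminus x$ can be added to $x$. Each such arm lies in $F_J$ for some tight $J$. Let $J_0$ be the intersection of all tight sets. Then $J_0$ is tight and $y\setminus x\subseteq F_{J_0}$. Hence $|y\cap F_{J_0}|\le|x\cap F_{J_0}|$ and $y\setminus F_{J_0}\subseteq x\setminus F_{J_0}$. This contradicts $|y|>|x|$, so (8) defines a matroid.

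*The three properties.* Property 1 is (8) with $J=\{j\}$. Property 3 holds because $D-d\ell\ge D/2$. For property 2, the constraints $J=\emptyset$ and $J=\{j\}$ are immediate. Every other $J$ contains some $j'\ne j$, so
$$|(A_j\cup G)\cap F_J|\le D/4+d\le D/2.$$
Property 2 with $|G|=d$ shows that the rank is $D$. $\square$

**Proof of Lemma 4.8.** The table is independent of $(H,\omega)$, and the string of answers has entropy at most $B+1$. By (1) and data processing, $I(Q;H_i)\le B+2$. For a fixed $Q$ and an independent copy $H'$ of $H_i$,
$$\mathbb E\,e^{|Q|/4-|Q\cap H'|}=\big(e^{1/4}(1+e^{-1})/2\big)^{|Q|}\le1.$$
Apply (F3) with $f(Q,H_i)=|Q|/4-|Q\cap H_i|$. $\square$

**Proof of Corollary 4.5.** Suppose the answers always have total length at most $c_0K$. Recall that $d=\Omega(D/\log K)$. For large $C$, we have $dt\ge K$ and
$$\tfrac c4K^{1/3}(dt)^{2/3}>\Lambda\sqrt{KDt}.$$
Also, for $\Delta=c/(2\Lambda)$, both $cK/\Delta^2$ and $c\Delta dt$ exceed $\Lambda K/\Delta$. Either guarantee thus contradicts Theorem 4.4(a). So the learner sometimes receives more than $c_0K$ bits, and dividing by $t$ proves the first claim.

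The proof of Theorem 4.4 uses its hypothesis only on the matroids $\mathcal M(H)$. In all of these, every set of at most $D/2$ arms is independent, so the learner can answer such queries itself. Each remaining answer has $O(\log K)$ bits. The learner must therefore sometimes make $\Omega(K/\log K)$ queries of size greater than $D/2$. Divide their total size by $t$. $\square$

**Proof of Corollary 4.6.** Draw $\mathcal M(H)$ once, with $\rho=\frac12$, and define the segments in order. At the start of a segment, include all earlier reward tables in the seed; they are independent of $H$. Include all earlier answers in the summary, which then needs at most $m/2+c_0K\Gamma+1\le m$ bits.

The learner's state is a function of this seed and summary. The server's state is a function of this seed and the matroid. So the segment is an instance of the model of Section 4.1. Choose an index satisfying (1) for the enlarged seed and summary, and draw fresh rewards as in Section 4.4. That section bounds the average regret of the segment below by $\frac c4K^{1/3}(dt)^{2/3}$. Sum over the segments. $\square$

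## B Omitted Proofs in Section 5

**Proof of Lemma 5.2.** Let $\beta=\varepsilon h/K$, and let $f_s$ be the number of arms newly covered by $x_{h,s}$. Then $\sum_sf_s\le K$. The arms of $U_h$ keep their bonus throughout the level, so the optimality of $x_{h,s}$ gives
$$\hat\mu(x_{h,s})+\beta f_s\ge\hat\mu(x)+\beta|x\cap U_h|.$$
Averaging over $s$ yields
$$\frac1h\sum_s\widehat{\mathrm{reg}}(x_{h,s})+\beta|x\cap U_h|\le\widehat{\mathrm{reg}}(x)+\varepsilon.$$
Both terms on the left are nonnegative. The second claim follows directly, and the first follows by choosing $x$ with $\widehat{\mathrm{reg}}(x)=0$. $\square$

**Proof of Lemma 5.3.** Each of the $1+\log_2\tau$ levels lasts $\tau$ rounds. By Lemma 5.2 and (6), its average regret is at most $4\varepsilon$. This proves the first claim.

The plan is fixed before it is executed. Hoeffding's inequality shows that, except with probability $2Ke^{-2L}=1/(2KT^2)$,
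$$|\hat\mu'_k-\mu_k|\le\sqrt{L\,h(k)/\tau}\quad\text{for all }k.$$
For arms that are never covered, this holds because $2L\ge1$.

Fix a basis $x$ and let $V=2K(1+\mathrm{reg}(x)/\varepsilon)$. Lemma 5.2 and (6) give $|x\cap U_h|\le V/h$ at every level. Order the arms of $x$ so that $h(k_1)\ge\dots\ge h(k_D)$. If $h(k_j)\ge2$, then $k_1,\dots,k_j$ are all uncovered at level $h(k_j)/2$, so $h(k_j)\le2V/j$. The same inequality holds when $h(k_j)=1$, since $V\ge D$. Therefore
$$|\hat\mu'(x)-\mu(x)|\le\sum_{j=1}^D\sqrt{\frac{2LV}{j\tau}}\le\sqrt{\frac{8LVD}\tau}=\frac{\varepsilon(\tau)}2\sqrt{1+\frac{\mathrm{reg}(x)}\varepsilon}\le\frac{\varepsilon(\tau)+\mathrm{reg}(x)}2,$$
where the last step uses $\varepsilon(\tau)\le\varepsilon$. $\square$
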